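# HOFFMAN'S ERROR BOUND FOR SEMI-INFINITE LINEAR SYSTEMS WITH ROUGH NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoffman's error bound fails for semi-infinite linear systems, even with analytic data. We show that a single Gaussian perturbation restores it for all sufficiently regular right-hand sides at once. The systems have $n$ variables and fixed, linearly independent analytic coefficients of Hölder class $\beta$. They are indexed by a $d$-dimensional torus or Lipschitz domain, and the noise is a fractional field of index $H<\beta$. Suppose that $H<1$, or that the index set is the torus and $H<1+1/(nd)$. Then, almost surely, every right-hand side of class $\beta$ gives stable local error bounds. Unless the origin is a boundary point of the convex hull of the coefficient vectors, all consistent systems also have a global error bound, with one constant for each bounded set of right-hand sides. The exponent $1+1/(nd)$ is exact for typical coefficients whose convex hull contains the origin. As an application, after one sample of noise with $H<1$ is added, all Lipschitz functions on a cube have strongly unique best uniform polynomial approximations of every degree.

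**Key words.** error bounds, Hoffman constants, semi-infinite systems, Gaussian fields, strong uniqueness

**AMS subject classifications.** 49J52, 90C34, 41A52, 60G60

## 1. Introduction

A convex function $f:\mathbb R^n\to\mathbb R$ with $S_f:=\{x: f(x)\le0\}\ne\emptyset$ has a *global error bound* if

$$\tau\, d(x,S_f)\le [f(x)]_+ \tag{1}$$

for some $\tau>0$ and all $x$. It has a *local error bound* at $\bar x$ if (1) holds near $\bar x$. The suprema of such $\tau$ are denoted by $\operatorname{Er}f$ and $\operatorname{Er}f(\bar x)$. By Hoffman's theorem [8], a consistent finite system of linear inequalities satisfies (1) with a constant that does not depend on the right-hand side. The stability of this constant under changes of the coefficients is characterized in [1, 13].

For convex and semi-infinite systems, Kruger, Ngai, and Théra [12], continuing [18], identified

$$0\notin\operatorname{Bdry}\partial f(\bar x) \tag{2}$$

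as the condition under which a local error bound survives small perturbations with a uniform constant. When $0\in\operatorname{int}\partial f(\bar x)$, their theorems for systems require every active index to remain active, and this requirement cannot be dropped [12, Remark 21]. General changes of the right-hand side are thereby excluded. Further stability criteria are given in [11, 21]. Hoffman constants of linear semi-infinite systems, which may be infinite, are computed in [4], and stable strong uniqueness is characterized in [19]. Genericity results such as [20] discard an exceptional set of data.

None of these criteria can be expected to hold for all smooth right-hand sides. The system

$$x_1\cos2\pi t+x_2\sin2\pi t\le\sin^2 2\pi t\qquad\text{for all } t \tag{3}$$

has the single solution $0$, and its residual at $(0,x_2)$ is $x_2^2/4$ for small $x_2$. The difficulty is topological. If the index set is connected and the convex hull of the coefficient vectors contains $0$, then some $n$ of them already have $0$ in their convex hull, by Fenchel's theorem [7]. A right-hand side that makes exactly these constraints active violates (2).

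We show that rough noise removes this obstruction. Consider

$$\langle u(t),x\rangle\le b(t)-\xi(t)\qquad\text{for all } t\in T, \tag{4}$$

where $T$ is a $d$-dimensional torus or a compact Lipschitz domain, and $\xi$ is the fractional Gaussian field of index $H$ defined in section 2. The map $u:T\to\mathbb R^n$ is fixed. It is of Hölder class $\beta>H$, analytic in $\operatorname{int}T$, and has linearly independent components. Suppose that $H<1$, or that $T$ is the torus and $H<1+1/(nd)$. Theorem 6 states that, outside one null set of samples of $\xi$, the following hold.

- *Local stability.* Condition (2) holds at every point, for **every** $b$ of class $\beta$.
- *Global stability.* If $0\notin\operatorname{Bdry}\operatorname{conv}u(T)$, then (1) holds with one constant for all consistent systems with $b$ in a bounded set of this class. It persists under convex perturbations that have a small Lipschitz constant in $x$ and are of class $\beta$ in $t$. No condition on active indices is imposed.

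The amplitude of the noise is immaterial, and $b$ may depend on the sample.

Theorem 12 is the converse. On the torus, if $H>1+1/(nd)$ and $u$ satisfies a transversality condition, then almost surely some trigonometric polynomial $b$ leaves (4) consistent but without a local error bound. The condition is typical among maps with $0\in\operatorname{conv}u(T)$. For the coefficients in (3), the critical index is thus $3/2$.

The same method applies to Chebyshev approximation. Best approximations from Haar spaces are strongly unique [17], but Haar spaces of dimension greater than one do not exist on multidimensional domains [14]; see the survey [10]. Corollary 9 shows that, after the noise is added, finite-dimensional spaces of analytic functions behave as Haar spaces do for an entire Hölder class of data.

The proofs rest on the set of all indices that some $b$ can make active. This set is dense in $T$, but we show that it is thin and in general position. Several ideas have antecedents. Regularizing a whole class of problems by one rough path is in the spirit of [5]. Our estimate of near ties is related to isolation arguments in smoothed analysis [2]. For $d=1$, the dimension of the contact set of integrated fractional Brownian motion with its convex minorant was found by Molchan [16], and our lower dimension bound adapts the argument of Handa recalled there. The facet structure of Brownian convex hulls [6] is a related phenomenon. The second moment argument in section 4 follows the intersection theory in [15, Chapter 13].

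The critical cases $H=1+1/(nd)$ and $\beta=H$ are not decided here, and our constants are not explicit.

Section 2 studies active indices, section 3 establishes the error bounds, and section 4 proves the converse. We write $\mathbb T:=\mathbb R^d/\mathbb Z^d$ and compute differences of nearby points in local coordinates. $B_r(z)$ is a closed ball, $B$ is the closed unit ball of $\mathbb R^n$, and $\dim$ is Hausdorff dimension. The space $\mathcal C^\beta(\mathbb T)$ consists of the $\beta$-Hölder functions if $0<\beta\le1$, and of the functions with $(\beta-1)$-Hölder gradient if $1<\beta\le2$. The space of their restrictions to $T$ is $\mathcal C^\beta(T)$, with norm $\|\cdot\|_\beta$. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2. Active indices under rough noise

Let $H>0$ and let $W$ be real white noise on $\mathbb T$. The *fractional field of index $H$* is

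$$\xi:=G*W,\qquad \widehat G(0)=1,\qquad \widehat G(\nu)=(2\pi|\nu|)^{-H-d/2}\quad(\nu\in\mathbb Z^d\setminus\{0\}).$$

It is stationary, $-\xi$ has the same law, and its paths belong to $\mathcal C^\alpha$ for every $\alpha<H$, $\alpha\le2$. For $d=1$ and $H=1/2$ it is a Brownian bridge up to an additive constant. Its Cameron–Martin norm is given by $\|\psi\|_{\mathcal H}^2=\sum_\nu|\widehat\psi(\nu)|^2/\widehat G(\nu)^2$. See [3] for the standard facts on Gaussian measures used below.

Put $\kappa=H+d/2$. The identity $(2\pi|\nu|)^{-\kappa}=c_\kappa\int_0^\infty r^{\kappa-1}e^{-4\pi^2r^2|\nu|^2}dr$ and Poisson summation show that $G$ differs by a smooth function from the periodization of

$$G_0(t):=c_\kappa\int_0^1r^{\kappa-1}(4\pi r^2)^{-d/2}e^{-|t|^2/(4r^2)}\,dr. \tag{5}$$

Hence $G$ is smooth away from $0$, and $G-G_0$ is smooth near $0$.

In this section $0<H<\beta\le2$ and $h:=(H-1)_+$. Fix a smooth function $\psi$ equal to $1$ on $B_1(0)$ and to $0$ outside $B_2(0)$, and put $\psi_{z,r}(t):=\psi((t-z)/r)$.

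**Lemma 1.** *For every $q\in\mathbb N$ there is a $c>0$ with the following property. Let $\psi_{z_j,r_j}$, $j=1,\dots,N$, have disjoint supports, let $r_j\le1/8$, and let every interval $[\rho,2\rho]$ contain $r_j$ for at most $q$ indices $j$. Then $\xi$ has the law of*

$$\xi'+c\sum_j\zeta_j\,r_j^H\psi_{z_j,r_j},$$

*where the $\zeta_j$ are independent standard normal variables, independent of the continuous centered Gaussian field $\xi'$.*

*Proof.* We have $|\widehat\psi_{z,r}(\nu)|\le Cr^d(1+r|\nu|)^{-d-3}$. Summing over dyadic shells of frequencies gives

$$\Big\|\sum_j a_jr_j^H\psi_{z_j,r_j}\Big\|_{\mathcal H}^2\le C\sum_{m\ge0}\Big(\sum_j|a_j|\frac{(2^mr_j)^{H+d}}{(1+2^mr_j)^{d+3}}\Big)^2\le C\sum_ja_j^2.$$

The last step is Schur's test, since the matrix has bounded row and column sums. For small $c$, the Gram matrix $\Gamma$ of the functions $\phi_j=cr_j^H\psi_{z_j,r_j}$ therefore satisfies $0\prec\Gamma\preceq I$.

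Orthogonal projection in $\mathcal H$ gives $\xi=\xi''+\sum_jZ_j\phi_j$, where $Z\sim N(0,\Gamma^{-1})$ is independent of $\xi''$. Since $\Gamma^{-1}\succeq I$, the vector $Z$ has the law of a standard normal vector plus an independent centered Gaussian vector. □

**Definition 2.** Let $E\subset\mathbb T$ be compact, $w$ continuous, and $L\ge4$. The set $P_L(w,E)$ consists of the points $t\in E$ for which there is a $p\in\mathbb R^d$ with $|p|\le L$ and

$$w(s)\le w(t)+\langle p,s-t\rangle+L|s-t|^\beta\qquad\text{for all } s\in E,\ |s-t|<1/L.$$

The points of $P(w,E):=\bigcup_LP_L(w,E)$ are the *$\beta$-peaks* of $w$ on $E$.

The sets $P_L(w,E)$ are compact and increase with $L$. For $\varphi\in\mathcal C^\beta$, Taylor's formula gives

$$P_L(w,E)\subset P_{L+C\|\varphi\|_\beta}(w+\varphi,E),\qquad \operatorname*{argmax}_E\,(w+\varphi)\subset P_{4+C\|\varphi\|_\beta}(w,E). \tag{6}$$

Thus the active indices of (4) are peaks of $\xi$, whatever $b$ and $x$ are.

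Below, $\delta$ runs over negative powers of $2$, and $N_\delta(A)$ is the number of closed cubes of the grid of mesh $\delta$ that meet $A$.

**Lemma 3.** *For every $\varepsilon>0$ there are $\theta>0$ and $C$ such that, for all compact $E\subset\mathbb T$ and all small $\delta$,*

$$\mathbb E\,N_\delta\big(P_{\delta^{-\theta}}(\xi,E)\big)\le C\delta^{-dh-\varepsilon}.$$

*Proof.* Take $\gamma\in(0,1)$ with $3d\gamma<\varepsilon$, and set

$$\theta=\frac{\gamma(\beta-H)}3,\quad L=\delta^{-\theta},\quad R=\delta^\gamma,\quad\eta=\delta^{h+\gamma},\quad\omega(r)=\eta r+Lr^\beta.$$

Then $\theta<\gamma$, so $2R<1/L$ for small $\delta$. Moreover,

$$\omega(r)\le C\delta^\theta r^H\qquad\text{for }\delta\le r\le2R. \tag{7}$$

Cover $\mathbb T$ by $CR^{-d}$ cubes $U$ of diameter at most $R$. Cover the ball $\{|p|\le L\}$ by $C(L/\eta)^d$ balls of radius $\eta$, with centers $p_0$. For each pair $(U,p_0)$, put $w=\xi-\langle p_0,\cdot\rangle$ near $U$, and let $\Pi$ be the set of $t\in U\cap E$ such that

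$$w(s)\le w(t)+\omega(|s-t|)\qquad\text{for all } s\in E,\ |s-t|\le2R. \tag{8}$$

These sets cover $P_L(\xi,E)$, and there are at most $C\delta^{-dh-\varepsilon}$ of them. It suffices to bound $\mathbb EN_\delta(\Pi)$ by a constant.

Fix integers $m\ge2(d+2)/\theta$ and $q\ge1+4d/\theta$. We show that, with probability at least $1-C\delta^d$, the set $\Pi$ does not contain $q^m$ points at mutual distances greater than $\delta$. This is enough, because $N_\delta(\Pi)\le\delta^{-d}$ always.

Suppose that such points exist. Put $\Lambda=(R/\delta)^{1/m}\le\delta^{-1/m}$ and $r_j=R\Lambda^{-j}$. We claim that, for some $j\in\{1,\dots,m\}$, there are $q$ of the points that lie in a ball of radius $r_{j-1}$ and have mutual distances greater than $r_j$. Otherwise, the points in any ball of radius $r_{j-1}$ are covered by fewer than $q$ balls of radius $r_j$ centered at these points. By induction, all $q^m$ points are then covered by fewer than $q^m$ such balls of radius $r_m=\delta$. This is impossible.

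Write $r=r_j$, and call the selected points $t_1,\dots,t_q$. In a fixed grid of closed cubes of diameter $r/10$, choose $Q_i\ni t_i$, and put $M_i=\max_{Q_i\cap E}w$. For every $l$, all points of $Q_l$ are within $\min\{2R,3\Lambda r\}$ of $t_i$. By (7) and (8),

$$|M_i-M_1|\le C\delta^\theta(\Lambda r)^H,\qquad i=2,\dots,q. \tag{9}$$

For each $j$ there are at most $C\delta^{-d}\Lambda^{d(q-1)}$ possible tuples $(Q_1,\dots,Q_q)$. Fix one. The centers $z_i$ of its cubes are more than $0.9r$ apart. Apply Lemma 1 to $\psi_{z_i,r/10}$, $i=2,\dots,q$. Each of these functions equals $1$ on its own cube and $0$ on the others. Conditionally on $\xi'$, the differences $M_i-M_1$ are therefore independent normal variables with standard deviation $cr^H$. So (9) has probability at most $C(\delta^\theta\Lambda^H)^{q-1}$.

A union bound gives total probability at most

$$C\delta^{-d}(\delta^\theta\Lambda^{d+2})^{q-1}\le C\delta^{-d+\theta(q-1)/2}\le C\delta^d.\qquad\square$$

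The next proposition shows that peaks are in general position.

**Proposition 4.** *Let $k\ge1$ and $kdh<1$, and let $Z\subset\mathbb T^k$ satisfy $\dim Z\le kd-1$. Almost surely, $Z$ contains no tuple of distinct points of $P(\xi,\mathbb T)\cup P(-\xi,\mathbb T)$.*

*Proof.* Choose $\varepsilon>0$ with $k(dh+\varepsilon)<1$. Fix a small $r>0$ and a smooth cutoff $\chi$ supported in $B_r(0)$ and equal to $1$ near $0$. The field $\xi_r:=(\chi G)*W$ is stationary, and $\xi-\xi_r$ is a smooth Gaussian field. By (6), $\xi_r$ and $\xi$ have the same peaks, and so do their negatives.

Fix $L\ge1/r$, and put $K=P_L(\xi_r,\mathbb T)\cup P_L(-\xi_r,\mathbb T)$. Let $\theta$ be given by Lemma 3. The norm $\|\xi-\xi_r\|_\beta$ has moments of all orders. By (6), outside an event of probability $C\delta^d$ we therefore have

$$K\subset P_{\delta^{-\theta}}(\xi,\mathbb T)\cup P_{\delta^{-\theta}}(-\xi,\mathbb T).$$

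Thus $\mathbb EN_\delta(K)\le C\delta^{-dh-\varepsilon}$. By stationarity, each grid cube $Q$ of side $\delta$ satisfies

$$\mathbb P(K\cap Q\ne\emptyset)\le C\delta^{d-dh-\varepsilon}. \tag{10}$$

This event depends only on the restriction of $W$ to the $2r$-neighborhood of $Q$. For cubes more than $4r$ apart, the events are independent.

Let $Z_r$ consist of the tuples in $Z$ whose coordinates are at mutual distances at least $5r$. Put $a=k(d-dh-\varepsilon)$, so that $a>kd-1$. We can cover $Z_r$ by dyadic cubes of $\mathbb T^k$, each meeting $Z_r$, with sides $\delta_i$ such that $\sum_i\delta_i^a$ is arbitrarily small. By (10) and independence,

$$\mathbb P(K^k\cap Z_r\neq\emptyset)\le C\sum_i\delta_i^a.$$

This probability is therefore zero. Taking a countable union over $r$ and $L$ completes the proof. □

We call a compact set $T\subset\mathbb T$ *admissible* if its interior is nonempty and connected and there is a $c_0\in(0,1)$ with the following property: for every $z\in\operatorname{Bdry}T$ and every $r$ below a fixed positive bound, $T\cap B_r(z)$ contains a ball of radius $c_0r$. The torus is admissible. So is every convex body, and the closure of every bounded Lipschitz domain in $\mathbb R^d$, once it is rescaled to fit inside $\mathbb T$.

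**Proposition 5.** *If $H<1$ and $T$ is admissible, then almost surely*

$$P(\xi,T)\cup P(-\xi,T)\subset\operatorname{int}T.$$

*Proof.* By symmetry, it suffices to show that $P_L(\xi,T)$ almost surely misses $F:=\operatorname{Bdry}T$ for each fixed $L$. We use that $\xi$ has few peaks on $F$, and that each is unlikely to be a peak on $T$.

Let $Q$ be a grid cube of side $\delta$ that meets $F$, and choose $z\in Q\cap F$. Let $s_1>\dots>s_N$ be the powers of $c_0/4$ that lie in $[\delta^{1/2},\delta^{1/4}]$. Then $N\ge c\log(1/\delta)$. Choose balls $B_{c_0s_j}(z_j)\subset T\cap B_{s_j}(z)$, and set

$$X_j=s_j^{-H}\big(\xi(z_j)-\xi(z)\big).$$

The Fourier expansion of $\xi$ and Schur's test give

$$\mathbb E\Big(\sum_ja_jX_j\Big)^2\le C\sum_{m\ge0}\Big(\sum_j|a_j|\min\{(2^ms_j)^{-H},(2^ms_j)^{1-H}\}\Big)^2\le C_1\sum_ja_j^2. \tag{11}$$

Here the assumption $0<H<1$ is used.

The functions $\psi_{z_j,c_0s_j/4}$ vanish on $F$. They are supported in the disjoint annuli $\{c_0s_j/2\le|t-z|\le s_j\}$. By Lemma 1, we may write $X_j=X_j'+c\zeta_j$, where $\zeta$ is independent of the pair $(X',\xi|_F)$.

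By (11), $\operatorname{Cov}X'\preceq C_1I$, and so $\mathbb E\exp(|X'|^2/(4C_1))\le2^{N/2}$. Hence there is a constant $K$, independent of $\delta$ and $Q$, such that

$$\mathbb P(|X'|^2>K^2N)\le\delta^{d+1}.$$

If $|X'|^2\le K^2N$, then at least half of the $X_j'$ are at least $-2K$. The conditional probability that $X_j\le2$ for all $j$ is then at most

$$\mathbb P(c\zeta_1\le2+2K)^{N/2}\le\delta^{c_1},$$

where $c_1>0$ is a constant. The event $A_Q:=\{Q\cap P_L(\xi,F)\ne\emptyset\}$ is determined by $\xi|_F$. Consequently,

$$\mathbb P\big(A_Q\cap\{\max_jX_j\le2\}\big)\le\delta^{d+1}+\delta^{c_1}\mathbb P(A_Q). \tag{12}$$

Let $\Omega_\delta$ be the event that $\xi$ oscillates by at most $\delta^{H/2}$ on every grid cube. By Hölder continuity, $\mathbb P(\Omega_\delta)\to1$. Suppose that $\Omega_\delta$ occurs and $t\in Q\cap F\cap P_L(\xi,T)$. Then $A_Q$ occurs and, for small $\delta$,

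$$\xi(z_j)-\xi(z)\le\delta^{H/2}+2L(2s_j)^{\min\{\beta,1\}}\le2s_j^H\qquad\text{for all } j.$$

Now sum (12) over $Q$, and apply Lemma 3 with $E=F$, $h=0$, and $\varepsilon=c_1/2$. We obtain

$$\mathbb P\big(F\cap P_L(\xi,T)\ne\emptyset\big)\le1-\mathbb P(\Omega_\delta)+\delta+C\delta^{c_1/2},$$

which tends to zero with $\delta$. □

## 3. Stability of local and global error bounds

In this section we make the following assumptions.

- **(A1)** The set $T$ is admissible and $H<1$, or else $T=\mathbb T$ and $H<1+1/(nd)$.
- **(A2)** $H<\beta\le2$. The components of $u:T\to\mathbb R^n$ belong to $\mathcal C^\beta(T)$, are real analytic in $\operatorname{int}T$, and are linearly independent.

The residual of system (4) is

$$f_b(x):=\max_{t\in T}\{\langle u(t),x\rangle-b(t)+\xi(t)\}.$$

We use two standard facts. First, consider the maximum of a family of finite convex functions on $\mathbb R^n$ that depend continuously on a compact index. Its subdifferential is the convex hull of the subdifferentials of the active functions [9, Theorem 4.2.3]. Second, by Carathéodory's theorem applied in a supporting hyperplane,

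$$\operatorname{Bdry}\operatorname{conv}A\subset\operatorname{conv}_nA\qquad\text{for compact }A\subset\mathbb R^n, \tag{13}$$

where $\operatorname{conv}_nA$ is the compact set of convex combinations of at most $n$ points of $A$.

**Theorem 6.** *Assume (A1) and (A2). Almost surely, all of the following assertions hold true.*

(i) *For any $k\le n$ distinct points $t_1,\dots,t_k$ of $P(\xi,T)\cup P(-\xi,T)$, the vectors $u(t_1),\dots,u(t_k)$ are linearly independent.*

(ii) *For every $b\in\mathcal C^\beta(T)$ and every $\bar x\in\mathbb R^n$, we have $0\notin\operatorname{Bdry}\partial f_b(\bar x)$. In particular, $\operatorname{Er}f_b(\bar x)>0$ whenever $f_b(\bar x)=0$.*

(iii) *Suppose that $0\notin\operatorname{Bdry}\operatorname{conv}u(T)$. For every $L>0$ there is a $\tau>0$ such that*

$$\tau\,d(x,S_{f_b})\le[f_b(x)]_+\qquad\text{for all }x\in\mathbb R^n,$$

*whenever $\|b\|_\beta\le L$ and $S_{f_b}\neq\emptyset$.*

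(iv) *In (iii), the number $\tau$ can be chosen so that $\operatorname{Er}g\ge\tau$ for every function*

$$g(x)=\max_{t\in T}\{\langle u(t),x\rangle+\xi(t)+\varphi(t,x)\}$$

*such that $S_g\ne\emptyset$, each $\varphi(t,\cdot)$ is convex and $\tau$-Lipschitz, and $\|\varphi(\cdot,x)\|_\beta\le L(1+|x|)$ for all $x$.*

*Proof.* (i) The set $T$ is the closure of its interior, so $u(\operatorname{int}T)$ spans $\mathbb R^n$. For $k\le n$, the Gram determinant of $u(t_1),\dots,u(t_k)$ is therefore a nonzero analytic function on the connected set $(\operatorname{int}T)^k$. Its zero set has dimension at most $kd-1$.

All peaks of $\pm\xi$ on $T$ lie in $\operatorname{int}T$. This follows from Proposition 5 if $H<1$, and is trivial if $T=\mathbb T$. They are thus peaks on $\mathbb T$. Since $kdh<1$ by (A1), Proposition 4 gives (i).

The rest of the proof is deterministic, for a sample satisfying (i).

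(ii) We have $\partial f_b(\bar x)=\operatorname{conv}u(A)$, where $A$ is the set of active indices. By (6), $A\subset P(\xi,T)$. By (i), $0\notin\operatorname{conv}_nu(A)$, and (13) gives the first claim. The second follows from the inequality $\operatorname{Er}f(\bar x)\ge d(0,\operatorname{Bdry}\partial f(\bar x))$ of [12, Theorem 1].

(iii) and (iv). Assertion (iii) is the case $\varphi(t,x)=-b(t)$ of (iv).

If $0\notin\operatorname{conv}u(T)$, take $2\tau=d(0,\operatorname{conv}u(T))$. Every subgradient of $g$ then has norm at least $\tau$. The conclusion follows from the formula $\operatorname{Er}g=\inf_{g(x)>0}d(0,\partial g(x))$ of [12, Theorem 22].

Otherwise, $2\rho B\subset\operatorname{conv}u(T)$ for some $\rho>0$. We will choose $\tau\le\rho$. With $M=\|\xi\|_\infty+L$, this gives

$$g(x)\ge\rho|x|-M,\qquad g(0)\le M.$$

So $g$ has a minimizer $\bar x$, and $|\bar x|\le2M/\rho$. By (6), the set $A$ of indices active at $\bar x$ is contained in a compact set $K=P_{L'}(\xi,T)$. Here $L'$ depends only on $u$, $L$, $\rho$, and $\|\xi\|_\infty$. In particular, $K$ is independent of $\varphi$ and $\tau$. By (i), we can define

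$$\tau:=\min\Big\{\rho,\ \tfrac13\,d\big(0,\operatorname{conv}_nu(K)\big)\Big\}>0.$$

Since $0\in\partial g(\bar x)\subset\operatorname{conv}u(A)+\tau B$, the set $\operatorname{conv}u(A)$ meets $\tau B$. By (13), its boundary is at distance at least $3\tau$ from $0$. Hence $3\tau B\subset\operatorname{conv}u(A)$, and

$$g(x)-g(\bar x)\ge\max_{t\in A}\langle u(t),x-\bar x\rangle-\tau|x-\bar x|\ge2\tau|x-\bar x|.$$

Finally, $g(\bar x)\le0$ because $S_g\ne\emptyset$. If $g(x)>0$, convexity along the segment $[\bar x,x]$ yields

$$d(x,S_g)\le\frac{g(x)}{g(x)-g(\bar x)}\,|x-\bar x|\le\frac{g(x)}{2\tau}.\qquad\square$$

*Remark 7.* Replacing $\xi$ by $\sigma\xi$, $\sigma>0$, only rescales the data and the variable. The theorem therefore holds for all noise levels on the same event. One may also add to $\xi$ any function in $\mathcal C^\beta(T)$, even a random one. For example, Brownian motion on an interval is covered, for every $\beta>1/2$.

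Assertion (iv) includes uniformly small changes of the coefficients $u$ that are bounded in $\mathcal C^\beta$. Compared with [12, Theorem 28], it requires regularity in $t$. In exchange, the right-hand side may change by a large amount, and the active indices may change arbitrarily.

The next corollary concerns a prescribed objective. It needs no constraint qualification.

**Corollary 8.** *Assume (A1) and (A2), and fix $a\in\mathbb R^n\setminus\{0\}$. Almost surely, the following holds for every $b\in\mathcal C^\beta(T)$. If $\bar x$ minimizes $\langle a,x\rangle$ subject to (4), then there is a $\tau>0$ such that*

$$\tau|x-\bar x|\le\max\{f_b(x),\langle a,x-\bar x\rangle\}\qquad\text{for all }x\in\mathbb R^n.$$

*In particular, the solution is unique.*

*Proof.* Repeat the proof of Theorem 6 (i) with the Gram determinants of $a,u(t_1),\dots,u(t_k)$, $k\le n-1$. Together with that assertion, this shows that almost surely

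$$0\notin\operatorname{conv}_n\big(\{a\}\cup u(A)\big)\qquad\text{for every compact }A\subset P(\xi,T).$$

The function $g=\max\{f_b,\langle a,\cdot-\bar x\rangle\}$ attains its minimum $0$ at $\bar x$. Its subdifferential there has the form $\operatorname{conv}(\{a\}\cup u(A))$, with $A$ possibly empty. By (13), $0\in\operatorname{int}\partial g(\bar x)$, which is the required inequality. □

**Corollary 9.** *Assume (A1) and (A2), and let $V$ be the span of the components of $u$. Almost surely, for every $L>0$ there is a $\tau>0$ with the following property. Every function $y=\xi+\varphi$ with $\|\varphi\|_\beta\le L$ has a best uniform approximation $\bar v\in V$ on $T$ satisfying*

$$\|y-v\|_\infty\ge\|y-\bar v\|_\infty+\tau\|v-\bar v\|_\infty\qquad\text{for all }v\in V.$$

*Proof.* Apply Proposition 4 with $Z$ a single interior point of $T$. Almost surely that point is not a peak, and so $\xi|_T\notin\mathcal C^\beta(T)$. Fix a sample with this property for which Theorem 6 (i) holds.

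Let $\bar x$ minimize $e(x):=\|y-\langle u,x\rangle\|_\infty$. Then $\bar x$ is bounded in terms of $L$ and the sample. Moreover, $-\partial e(\bar x)$ is the convex hull of the vectors $\sigma u(t)$, where $\sigma=\pm1$ and

$$\sigma\big(y(t)-\langle u(t),\bar x\rangle\big)=e(\bar x). \tag{14}$$

By (6), such a point $t$ lies in $P_{L'}(\sigma\xi,T)$, with $L'$ independent of $\varphi$. Since $0\in\partial e(\bar x)$, it suffices to bound $d(0,\operatorname{Bdry}\partial e(\bar x))$ away from zero.

Suppose that this is impossible. Use (13) and the Arzelà–Ascoli theorem, and pass to a limit. We obtain a function $\varphi$ with $\|\varphi\|_\beta\le L$, a point $\bar x$, and a convex combination

$$\sum_{i=1}^n\lambda_i\sigma_iu(t_i)=0,$$

in which $t_i\in P_{L'}(\sigma_i\xi,T)$ and each pair $(t_i,\sigma_i)$ satisfies (14). Since $\xi|_T\notin\mathcal C^\beta(T)$, we have $e(\bar x)>0$. Coinciding points $t_i$ therefore carry the same sign. Merging them gives a nontrivial linear dependence, contrary to Theorem 6 (i). □

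When $H<1$, assumption (A1) does not involve $n$. Taking $\beta=1$ and intersecting countably many events, we see that one sample of $\xi$ gives strong uniqueness for all Lipschitz $\varphi$ and for the polynomials of every degree on any fixed admissible domain, such as a cube.

## 4. Instability above the critical exponent

In this section $T=\mathbb T$ and $u\in C^1(\mathbb T;\mathbb R^n)$. Peaks are taken with $\beta=2$, and we write $P(w)$ for their set. The same local definition applies to functions on $\mathbb R^d$.

**Definition 10.** Distinct points $t_1,\dots,t_n$ form a *transversal circuit* of $u$ if the following conditions hold.

- (a) The vectors $u(t_i)$ span a hyperplane $e^\perp$, where $e\ne0$.
- (b) $\sum_i\lambda_iu(t_i)=0$ for some $\lambda_1,\dots,\lambda_n>0$.
- (c) The function $\langle u(\cdot),e\rangle$ has a nonzero gradient at every $t_i$.

For the coefficients in (3), any two antipodal points form such a circuit.

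Put $\Phi(t_1,\dots,t_n):=\det[u(t_1),\dots,u(t_n)]$. At a transversal circuit, the adjugate of this matrix is a nonzero multiple of $\lambda e^{\mathsf T}$. Hence

$$\nabla_{t_i}\Phi\ne0\qquad\text{for every }i, \tag{15}$$

and all nearby zeros of $\Phi$ are transversal circuits too.

**Lemma 11.** *Let $w\in C^1(\mathbb T)$, and suppose that $P(w)$ contains a transversal circuit. Then there is a trigonometric polynomial $b$ such that*

$$f(x):=\max_t\{\langle u(t),x\rangle-b(t)+w(t)\}$$

*satisfies $S_f=\{0\}$ and $\operatorname{Er}f(0)=0$.*

*Proof.* Choose a trigonometric polynomial $b_0$ that agrees with $w$ to first order at the points $t_i$ of the circuit. Let

$$q(t)=\prod_{i=1}^n\sum_{l=1}^d\big(1-\cos2\pi(t-t_i)_l\big).$$

Since the $t_i$ are $2$-peaks, $w-b_0\le Kq$ for some $K>0$. Put $b=b_0+(K+1)q$. Then $b-w$ is a nonnegative $C^1$ function that vanishes exactly at the points $t_i$. In particular, $f(0)=0$.

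If $f(x)\le0$, then $\langle u(t_i),x\rangle\le0$ for all $i$. By (a) and (b), $x=\mu e$ for some $\mu$. The function $\mu\langle u,e\rangle-b+w$ then attains its maximum at $t_1$, and (c) forces $\mu=0$. Thus $S_f=\{0\}$.

On the other hand, $f'(0;e)=\max_i\langle u(t_i),e\rangle=0$. Hence $\operatorname{Er}f(0)=0$. □

**Theorem 12.** *Suppose that $u$ has a transversal circuit and $H>1+1/(nd)$. Almost surely, there is a trigonometric polynomial $b$ such that $S_{f_b}=\{0\}$ and $\operatorname{Er}f_b(0)=0$.*

*Proof.* By Lemma 11, it suffices to find a transversal circuit in $P(\xi)$. If $H>2$, then $\xi\in C^2$ and every point is a peak. Assume that $H\le2$, and choose $\alpha$ with $1/(nd)<\alpha<H-1$.

Fix a transversal circuit $(t_1^0,\dots,t_n^0)$. Take $\eta\in(0,1/10)$ so small that the balls $B_{4\eta}(t_i^0)$ are disjoint and that, with $U_i=B_{2\eta}(t_i^0)$, the following hold on $U_1\times\dots\times U_n$:

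- every zero of $\Phi$ is a transversal circuit;
- for each $i$, the derivative of $\Phi$ in some fixed direction of the variable $t_i$ is at least $c>0$.

The second property is possible by (15).

Let $\mathcal E$ be the event that $\Phi$ has a zero in $\prod_i(P(\xi)\cap U_i)$. It is a countable union of closed subsets of $C(\mathbb T)$. It is also invariant under adding trigonometric polynomials to $\xi$. Kolmogorov's zero–one law, applied to the Fourier coefficients, reduces the proof to showing that $\mathbb P(\mathcal E)>0$.

*Step 1: independence and invariance.* Let $W_1,\dots,W_n$ be independent white noises on $\mathbb R^d$, with $W_i=W$ on $B_{4\eta}(t_i^0)$. Put $\Xi_i=G_0*W_i$. By (5), $\xi-\Xi_i$ is smooth near $U_i$. Hence $P(\xi)\cap U_i=P(\Xi_i)\cap U_i$.

The kernel $G_0$ is radial. For every $\lambda>0$, formula (5) shows that $\lambda^{d-\kappa}G_0(\lambda\,\cdot)-G_0$ is a Schwartz function. Composing $\Xi_i$ with a similarity of $\mathbb R^d$ therefore gives a positive multiple of a copy of $\Xi_i$, plus a smooth field. It follows that the law of $P(\Xi_i)$ is invariant under similarities.

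Take independent random similarities

$$g_i(a)=y_i+\lambda_iO_ia,$$

independent also of the fields. Here $y_i$, $\lambda_i$, and $O_i$ are independent and uniform on $B_\eta(t_i^0)$, $[1,2]$, and the orthogonal group, respectively. Then $\mathbb P(\mathcal E)$ is the probability that $\Phi$ has a zero in $\prod_i(g_iP(\Xi_i)\cap U_i)$. We fix the fields and show that the conditional probability is positive.

*Step 2: large sets of peaks.* Let $A_i$ be the compact set of all maximizers over $B_1(0)$ of the functions

$$s\mapsto\Xi_i(s)+\langle p,s\rangle-K|s|^2,\qquad|p|\le1.$$

For large $K$, we have $A_i\subset B_{\eta/4}(0)\cap P(\Xi_i)$. In particular, $g_iA_i\subset U_i$.

The $\alpha$-Hölder map $s\mapsto2Ks-\nabla\Xi_i(s)$ sends $A_i$ onto the unit ball. Hence $\dim A_i\ge d\alpha>1/n$. By Frostman's lemma [15, Chapter 8], $A_i$ carries a probability measure $\mu_i$ with

$$\iint|a-a'|^{-1/n}\,d\mu_i(a)\,d\mu_i(a')<\infty. \tag{16}$$

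*Step 3: the second moment.* Write $\mu=\mu_1\otimes\dots\otimes\mu_n$ and $ga=(g_1a_1,\dots,g_na_n)$. Put

$$Y_\varepsilon=\varepsilon^{-1}\mu\{a:|\Phi(ga)|\le\varepsilon\}.$$

For every $a\in\prod_iA_i$, the density of $ga$ is bounded below on $\prod_iB_{\eta/2}(t_i^0)$. Since $\Phi$ has a regular zero at the center of this set, $\mathbb EY_\varepsilon\ge c$ for small $\varepsilon$.

Now take $a\ne a'$, and choose $i$ maximizing $r:=|a_i-a_i'|$. Condition on all $g_l$ with $l\ne i$. The pair $(y,y')=(g_ia_i,g_ia_i')$ has density at most $Cr^{-d}$, supported in $\{|y-y'|\le2r\}\cap U_i^2$.

The lower bound on the directional derivative of $\Phi$ gives two volume estimates. The condition $|\Phi(ga)|\le\varepsilon$ confines $y$ to a set of volume at most $C\varepsilon$. Given $y$, the condition $|\Phi(ga')|\le\varepsilon$ confines $y'$ to a set of volume at most $C\varepsilon r^{d-1}$. Thus

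$$\mathbb P\big(|\Phi(ga)|\le\varepsilon,\ |\Phi(ga')|\le\varepsilon\big)\le\frac{C\varepsilon^2}{r}\le C\varepsilon^2\prod_{l=1}^n|a_l-a_l'|^{-1/n}.$$

By (16), $\mathbb EY_\varepsilon^2\le C$. The Cauchy–Schwarz inequality gives $\mathbb P(Y_\varepsilon>0)\ge c$, uniformly in small $\varepsilon$.

Let $\varepsilon\downarrow0$. By compactness, with positive probability $\Phi(ga)=0$ for some $a\in\prod_iA_i$. Hence $\mathbb P(\mathcal E)>0$. □

*Remark 13.* The hypothesis of Theorem 12 is typical. By (15), it defines an open set of maps in $C^1(\mathbb T;\mathbb R^n)$. This set is dense in $\{u:0\in\operatorname{conv}u(\mathbb T)\}$. Indeed, Fenchel's theorem [7] provides $n$ distinct points $t_i$ with $0\in\operatorname{conv}\{u(t_i)\}$. Arbitrarily small changes of the values and derivatives of $u$ at these points ensure (a)–(c), and such changes can be made by small trigonometric polynomials.

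A transversal circuit also forces $0\in\operatorname{int}\operatorname{conv}u(\mathbb T)$, because, as in Lemma 11, $\langle u(t),x\rangle\le0$ for all $t$ implies $x=0$. For every analytic $u$ with such a circuit, Theorems 6 and 12 therefore give a dichotomy. Below $H=1+1/(nd)$, almost surely all consistent systems with smooth right-hand sides have global error bounds. Above it, almost surely one of them has no local error bound.

*Remark 14.* The other restrictions in Theorem 6 are also needed, apart from the equality cases.

If $\beta<H$, then $b$ can cancel the noise. Lemma 11 with $w=0$ then gives a system without an error bound whenever $u$ has a transversal circuit.

If $T$ has a boundary, $H<1$ cannot in general be relaxed to any $H>1$. Let $T$ be an interval and $n\ge2$, and suppose that $0$ lies on the segment joining the values of $u$ at the endpoints. For $H>1$ the noise is Lipschitz, so a suitable quadratic $b$ makes exactly the two endpoints active at $x=0$. Then assertion (ii) of Theorem 6 fails.

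## REFERENCES

[1] D. Azé and J.-N. Corvellec, *On the sensitivity analysis of Hoffman constants for systems of linear inequalities*, SIAM J. Optim., 12 (2002), pp. 913–927.

[2] R. Beier and B. Vöcking, *Typical properties of winners and losers in discrete optimization*, SIAM J. Comput., 35 (2006), pp. 855–881.

[3] V. I. Bogachev, *Gaussian Measures*, AMS, Providence, RI, 1998.

[4] J. Camacho, M. J. Cánovas, and J. Parra, *From calmness to Hoffman constants for linear semi-infinite inequality systems*, SIAM J. Optim., 32 (2022), pp. 2859–2878.

[5] R. Catellier and M. Gubinelli, *Averaging along irregular curves and regularisation of ODEs*, Stochastic Process. Appl., 126 (2016), pp. 2323–2366.

[6] R. Eldan, *Volumetric properties of the convex hull of an n-dimensional Brownian motion*, Electron. J. Probab., 19 (2014); arXiv:1211.2443.

[7] O. Hanner and H. Rådström, *A generalization of a theorem of Fenchel*, Proc. Amer. Math. Soc., 2 (1951), pp. 589–593.

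[8] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Research Nat. Bur. Standards, 49 (1952), pp. 263–265.

[9] A. D. Ioffe and V. M. Tikhomirov, *Theory of Extremal Problems*, North-Holland, Amsterdam, 1979.

[10] A. Kroó and A. Pinkus, *Strong uniqueness*, Surv. Approx. Theory, 5 (2010), pp. 1–91.

[11] A. Y. Kruger, M. A. López, and M. A. Théra, *Perturbation of error bounds*, Math. Program., 168 (2018), pp. 533–554.

[12] A. Kruger, H. V. Ngai, and M. Théra, *Stability of error bounds for convex constraint systems in Banach spaces*, SIAM J. Optim., 20 (2010), pp. 3280–3296.

[13] Z.-Q. Luo and P. Tseng, *Perturbation analysis of a condition number for linear systems*, SIAM J. Matrix Anal. Appl., 15 (1994), pp. 636–660.

[14] J. C. Mairhuber, *On Haar's theorem concerning Chebychev approximation problems having unique solutions*, Proc. Amer. Math. Soc., 7 (1956), pp. 609–615.

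[15] P. Mattila, *Geometry of Sets and Measures in Euclidean Spaces*, Cambridge University Press, Cambridge, UK, 1995.

[16] G. Molchan, *The inviscid Burgers equation with fractional Brownian initial data: The dimension of regular Lagrangian points*, J. Stat. Phys., 167 (2017); arXiv:1611.02521.

[17] D. J. Newman and H. S. Shapiro, *Some theorems on Čebyšev approximation*, Duke Math. J., 30 (1963), pp. 673–681.

[18] H. V. Ngai, A. Kruger, and M. Théra, *Stability of error bounds for semi-infinite convex constraint systems*, SIAM J. Optim., 20 (2010), pp. 2080–2096.

[19] G. Nürnberger, *Unicity in semi-infinite optimization*, in Parametric Optimization and Approximation, Birkhäuser, Basel, 1985, pp. 231–247.

[20] X. Wang, B. F. Lourenço, and T. K. Pong, *Error bounds for perspective cones of a class of nonnegative Legendre functions*, preprint, arXiv:2509.26289, 2025.

[21] Z. Wei, M. Théra, and J.-C. Yao, *Perturbation analysis of error bounds for convex functions on Banach spaces*, preprint, arXiv:2410.03687, 2024.
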